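\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE\bf Noncollocated Adaptive Control of Underactuated\\ Mechanical Systems with Unknown Invertible Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive laws for underactuated systems usually invert a matrix built from estimated parameters. For noncollocated outputs, the parameters that make this matrix invertible need not form a convex, or even connected, set. This paper gives a continuous, closed-form law that has no such singularity. It applies to linearly parameterized systems with bounded inertia and measured state, and to any linear position output whose true decoupling matrix is uniformly invertible. It needs no acceleration measurement, parameter bound, sign information or excitation condition, and the input matrix may be unknown too. The law contains a fixed periodic signal, continuous but not differentiable, and an estimator gain that grows polynomially with the state. Without disturbances, and from every initial state, the tracking error stays within $C/\kappa$ of the error obtained with known parameters. Here $\kappa$ is an adaptation gain, and the torque bound does not depend on it. The error tends to zero for every bounded reference with two bounded derivatives, unless the uncontrolled velocities escape in finite time. Escape is ruled out for revolute robots with viscous friction whose passive joints precede the actuated ones and belong to the output.
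\end{abstract}

\section{Introduction}

A mechanical system with $m$ motors and more than $m$ joints cannot follow arbitrary motions, but $m$ of its coordinates often can. Partial feedback linearization always achieves this for the actuated, or \emph{collocated}, coordinates. It does so for the passive, or \emph{noncollocated}, coordinates when an off-diagonal block of the inertia matrix has full rank, a condition called strong inertial coupling~\cite{Spong}. Both designs require the inertial parameters.

For fully actuated robots, the law of Slotine and Li removes this requirement globally and without prior knowledge of the parameters~\cite{SlotineLi}. For underactuated robots, Gu and Xu treat both sets of coordinates, but they feed back accelerations~\cite{GuXu}. Romano, Pucci and Nori avoid accelerations in the collocated case~\cite{RPN}. They regard the reference acceleration of the passive joints as a fictitious input, and compute it by inverting a principal block of the estimated inertia matrix. Their theorem is local because this block may become singular. They add a rule that keeps its determinant above a threshold, and they propose physically consistent estimation as the route to a global result. Estimators of that kind are now available~\cite{Lee}. Fictitious inputs have also been used for general outputs of relative degree two~\cite{Gnucci}.

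Physical consistency does not settle the noncollocated problem. The matrix to be inverted is then neither symmetric nor definite, and it depends on the configuration. The parameters for which it is invertible may form several nonconvex components. An estimate that starts in the wrong component cannot approach the true value without meeting a singularity.

This is the loss of controllability problem of adaptive control, for which several remedies exist. Nussbaum gains and exhaustive searches sweep through candidate controllers until one works~\cite{Nussbaum,Martensson}. For linear plants, a least squares estimate can be displaced along its covariance by a switching or randomized rule~\cite{Lozano,Guo}. Switching has also been used for nonlinear plants~\cite{Kosmatopoulos}, and large fast oscillations give practical stability~\cite{Scheinker}. Other schemes identify the parameters under an excitation condition~\cite{Ortega,Romero}. Among general certainty equivalence designs, \cite{Karafyllis} is an event-triggered regulator for a convex parameter set, \cite{Lopez} assumes a known input matrix, and \cite{Li} works in discrete time over a compact parameter set.

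The present paper solves the tracking problem for collocated, noncollocated and mixed outputs with one continuous law. About the coupling, it assumes only what partial feedback linearization with known parameters needs, namely that the true decoupling matrix is uniformly invertible. The controller does not have to know the gains or polarities of the motors, or which joints they drive. It recovers the ideal error transient to any accuracy, with a torque bound that does not depend on the accuracy. The error converges to zero whenever the uncontrolled velocities do not escape in finite time. We know of no earlier law with these properties.

Most ingredients are classical. The fictitious acceleration comes from~\cite{RPN}, and the filtered regressor from~\cite{Middleton}. The fact that the least squares error is the covariance times a constant vector is central to~\cite{Lozano}. Penalizing the uncertainty of the predicted response is \emph{cautious control}, which is known to turn itself off at times~\cite{Astrom}. Acting on a model drawn from the current uncertainty goes back to~\cite{Thompson}. The new step is to show that a cautious law can be wrong without learning only where a certain determinant vanishes. If the drawn model moves along a space-filling curve, then that determinant is small only for a small amount of time, whatever the reference does.

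Section~\ref{sec:background} fixes the setting and recalls the estimator. Section~\ref{sec:main} states the law and the theorems, and Section~\ref{sec:examples} applies them to noncollocated tracking. All proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix.
\item $I_p$ is the identity matrix, and $P_i$ is the $i$th column of $P$.
\item $H^\dagger$ is the Moore--Penrose inverse of $H$.
\item For a signal $w$ on an interval $\cI$, we set
\[
[w]_{\cI}:=\sup_{\cJ\subset\cI}\Big|\int_{\cJ}w\,dt\Big|,
\]
where $\cJ$ ranges over subintervals.
\end{itemize}

\subsection{System modeling and properties}
Let $q\in\R^n$, $\tau\in\R^m$, $1\le m\le n$ and $k:=n-m$. The model is
\begin{equation}\label{eq:plant}
M(q,\pi)\ddot q+h(q,\dot q,\pi)=B(q,\pi)\tau+f .
\end{equation}
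The vector $h$ collects the Coriolis, gravity and friction torques, and $\pi\in\R^p$ is constant and unknown. The measurable disturbance $f(t)$ is zero unless stated otherwise. Both $q$ and $\dot q$ are measured.

\begin{property}\label{p:pd}
The true inertia matrix $M(q,\pi)$ is symmetric and positive definite, uniformly in $q$.
\end{property}

\begin{property}\label{p:lin}
The maps $M$, $h$, $B$ are known, and they are defined and linear in the parameter $\theta\in\R^p$. The regressor $Y\in\R^{n\times p}$ is given by
\[
Y(q,\dot q,a,\tau)\theta=M(q,\theta)a+h(q,\dot q,\theta)-B(q,\theta)\tau .
\]
\end{property}

\begin{property}\label{p:reg}
For each $\theta$, the maps $M$ and $B$ are $C^2$ and bounded, with bounded first derivatives. The ratio $|h|/(1+|\dot q|^2)$ is bounded, and $h$ is Lipschitz on each set $\R^n\times\{|\dot q|\le R\}$.
\end{property}

Rigid robots with revolute joints and viscous friction have these properties. A known input matrix $B_0$ is covered by setting $B(q,\theta)=\theta_pB_0$, with an extra parameter $\pi_p=1$.

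The output is $y=Hq$, where $H\in\R^{m\times n}$ is known and has rank $m$. The tracking error is $e:=y-r$.

\begin{assumption}\label{a:ref}
The reference $r$ is twice differentiable, and $r$, $\dot r$, $\ddot r$ are bounded on $[0,\infty)$.
\end{assumption}

\begin{assumption}\label{a:coupling}
The true decoupling matrix
\[
G(q):=HM(q,\pi)^{-1}B(q,\pi)
\]
satisfies $\inf_q|\det G(q)|>0$.
\end{assumption}

The value of this infimum is not known, and nothing is assumed about the coupling at $\theta\ne\pi$. For diagonal positive definite $\Lambda_1,\Lambda_2$, define
\begin{equation}\label{eq:v}
v:=\ddot r-\Lambda_1\dot e-\Lambda_2e,\qquad \rho:=1+|\dot q|^2+|e|^2 .
\end{equation}
If $\pi$ were known, the torque
\[
\tau^\circ:=G^{-1}\big(v+HM(q,\pi)^{-1}h(q,\dot q,\pi)\big)
\]
would give $\ddot y=v$. We call \emph{ideal error} the solution $e^\circ$ of $\ddot e^\circ+\Lambda_1\dot e^\circ+\Lambda_2e^\circ=0$ with the same initial value and derivative as $e$.

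\subsection{A known estimation result}
Define $A,\Phi\in\R^{n\times p}$ by
\begin{align*}
A\theta&:=M(q,\theta)\dot q,\\
\Phi\theta&:=\dot M(q,\theta)\dot q-h(q,\dot q,\theta)+B(q,\theta)\tau .
\end{align*}
They depend only on $q$, $\dot q$ and $\tau$. Given a continuous gain $K(t)\ge1$ and a forgetting rate $\lambda\in\{0,1\}$, set $W:=A-\Omega$, where
\begin{subequations}\label{eq:est}
\begin{align}
\dot\Omega&=KW+\Phi,\\
\dot P&=-K^4PW^\T WP+\lambda(P-P^2),\label{eq:P}
\end{align}
\end{subequations}
with $\Omega(0)=A(0)$ and $P(0)=I_p$. This is the covariance part of a filtered least squares estimator. Write
\[
\bar Y(t):=Y(q(t),\dot q(t),\ddot q(t),\tau(t))
\]
for the regressor along the actual motion, which is not measured.

\begin{lemma}\label{l:ls}
Along any motion of \eqref{eq:plant} on an interval $[0,T)$:

i) $\dot W=\bar Y-KW$ and $0\prec P\preceq I_p$. On every interval of length at most one,
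\[
\int K^4|WP|^2dt\le2p,\qquad \int|\dot P|\,dt\le3p .
\]

ii) If $f=0$ and $\lambda=0$, then
\[
P(t)\pi=\pi,\qquad \int_0^TK^4|WP|^2dt\le p .
\]
\end{lemma}

Appendix~A recalls the proof. By ii), the true parameter is always a combination of the columns of $P$ with constant coefficients. No separate parameter estimate will be needed.

\section{Main theoretical results}\label{sec:main}

Set
\[
d:=\max\{p+1,\,4n+1\},\qquad \nu:=d^2+d .
\]
Let $\sigma:[0,\infty)\to[0,1]^d$ run through the $d$-dimensional Hilbert curve forward on $[0,1]$ and backward on $[1,2]$, and then repeat. For $\ell\in\{1,\frac12,\frac14,\dots\}$, an \emph{$\ell$-cell} is a time interval $[i\ell^d,(i+1)\ell^d]$ with $i\ge0$ an integer. Besides continuity and periodicity, we use only one standard fact~\cite{HeOwen}:

\smallskip
\noindent(H) \emph{The signal $\sigma$ maps each $\ell$-cell onto a cube of side $\ell$, and it carries the uniform distribution on the cell to the uniform distribution on the cube.}
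\smallskip

Put $\beta:=(\sigma_1,\dots,\sigma_p)^\T$ and $\mu:=1+\sigma_{p+1}$. Let the columns of $N\in\R^{n\times k}$ be a basis of $\ker H$. The accelerations that give $\ddot y=v$ are
\[
a=H^\dagger v+N\alpha,\qquad \alpha\in\R^k ,
\]
and $\alpha$ plays the role of the fictitious input of~\cite{RPN}. The control law selects $u:=(\alpha,\tau)\in\R^n$ as
\begin{equation}\label{eq:law}
u=\arg\min\ |YP\beta|^2+\mu|YP|^2,
\end{equation}
where $Y=Y(q,\dot q,H^\dagger v+N\alpha,\tau)$. The first term asks the model $P\beta$ to explain the pair $(a,\tau)$. The second asks the same of every column of $P$.

This is a linear least squares problem. Omitting the argument $q$, define
\begin{align*}
L(\theta)&:=\big(M(\theta)N,\ -B(\theta)\big)\in\R^{n\times n},\\
Q&:=L(P\beta)^\T L(P\beta)+\mu\sum_{i=1}^pL(P_i)^\T L(P_i),
\end{align*}
and $Y_0:=Y(q,\dot q,H^\dagger v,0)$. Then $Y\theta=Y_0\theta+L(\theta)u$, and
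\begin{equation}\label{eq:closed}
u=-Q^{-1}\Big(L(P\beta)^\T Y_0P\beta+\mu\sum_{i=1}^pL(P_i)^\T Y_0P_i\Big).
\end{equation}

From now on, $c$ and $C$ denote positive constants, which may change from line to line. They depend only on the model, on $\pi$, $H$, $N$, $\Lambda_1$, $\Lambda_2$, and on the bounds in Assumption~\ref{a:ref}. They do not depend on the estimator gain or on the initial state.

\begin{lemma}\label{l:Q}
Under Properties \ref{p:pd}--\ref{p:reg} and Assumptions \ref{a:ref}--\ref{a:coupling}, $Q$ is invertible whenever $P\succ0$. If also $P\preceq I_p$ and $|P^{-1}\pi|\le|\pi|+1$, then
\[
Q\succeq cI_n,\qquad |u|\le C\rho .
\]
\end{lemma}

See Appendix~B. The closed loop is therefore locally Lipschitz in the state and measurable in time, and it has a unique maximal solution.

\begin{theorem}\label{t:main}
Let Properties \ref{p:pd}--\ref{p:reg} and Assumptions \ref{a:ref}--\ref{a:coupling} hold, with $f=0$. Apply \eqref{eq:est}--\eqref{eq:law} with $\lambda=0$ and
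\begin{equation}\label{eq:K}
K=(\kappa\rho^2)^{\nu+1},\qquad \kappa\ge1 .
\end{equation}
Take any initial state $(q(0),\dot q(0))$, and let $[0,T)$ be the maximal interval of existence.

i) The torque satisfies $|\tau|\le C\rho$ on $[0,T)$.

ii) For all $t\in[0,T)$,
\[
|e(t)-e^\circ(t)|+|\dot e(t)-\dot e^\circ(t)|\le C/\kappa .
\]

iii) $T=\infty$ unless $\dot q$ becomes unbounded in finite time. If $T=\infty$, then $e\to0$ and $\dot e\to0$, whether or not $\dot q$ is bounded.

iv) If $\dot q$ is bounded, then so are $\tau$, $K$, $\Omega$ and $P$. If in addition $\ddot r$ is uniformly continuous, then $\tau-\tau^\circ\to0$.
\end{theorem}

Appendices C and D contain the proof. Convergence holds for every $\kappa\ge1$, so no gain has to be tuned against $\pi$. By ii), a finite escape can only occur while $y$ and $\dot y$ stay bounded. It thus requires a system whose internal dynamics allow it, and Section~\ref{sec:examples} excludes it for a class of robots. Under the hypotheses of iv), the signal $\sigma$ disappears from the torque asymptotically, even if the parameters are never identified.

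The mechanism is the following. Let
\[
w:=a-\ddot q,\qquad Z:=\bar YP .
\]
The acceleration error $w$ drives the tracking error through
\begin{equation}\label{eq:err}
\ddot e+\Lambda_1\dot e+\Lambda_2e=-Hw .
\end{equation}
The matrix $Z$ measures how much the motion contradicts the models in $P$, and the estimator makes it small on average. The optimality condition for \eqref{eq:law} is
\[
L(P\beta)^\T YP\beta+\mu\sum_iL(P_i)^\T YP_i=0 .
\]
Since $Y\theta=\bar Y\theta+M(\theta)w$, it reads
\begin{equation}\label{eq:key}
\Psi w=\Xi(Z),
\end{equation}
where
\begin{align*}
\Psi&:=L(P\beta)^\T M(P\beta)+\mu\sum_iL(P_i)^\T M(P_i),\\
\Xi(Z)&:=-L(P\beta)^\T Z\beta-\mu\sum_iL(P_i)^\T Z_i .
\end{align*}
Hence, wherever $\Psi$ is invertible, the controller cannot make an error without receiving information. Now $\det\Psi$ is a polynomial in $(\beta,\mu)$. Its value at $(\pi,0)$ is $\det L(\pi)\det M(\pi)\ne0$. The signal never visits that point, but the polynomial is thereby nonzero, and (H) prevents $\sigma$ from staying near its zeros.

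The growth in \eqref{eq:K} serves to cover arbitrarily large velocities. The next theorem shows what remains with a constant gain, and that small persistent disturbances are tolerated when forgetting is used.

\begin{theorem}\label{t:const}
Let Properties \ref{p:pd}--\ref{p:reg} and Assumptions \ref{a:ref}--\ref{a:coupling} hold. Apply \eqref{eq:est}--\eqref{eq:law} with a constant $K\ge1$.

i) Let $f=0$ and $\lambda=0$. Along every solution on which $\dot q$ and $e$ are bounded, $e\to0$ and $\dot e\to0$. If $\ddot r$ is uniformly continuous, then also $\tau-\tau^\circ\to0$.

ii) Let $\lambda=1$. For every $\bar R\ge1$ there are $K_0$ and $C'$ with the following property. If $K\ge K_0$ and $|f|\le K^{-3}$, then $|\tau|\le C\rho$ and
\[
|e-e^\circ|+|\dot e-\dot e^\circ|\le C'K^{-1/(\nu+1)}
\]
on every interval $[0,t^*]$ on which $\rho\le\bar R$. The constants do not depend on $t^*$.
\end{theorem}

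This is proved in Appendix~E.

\section{Application to noncollocated tracking}\label{sec:examples}

Write $q=(q_n,q_c)$, with $q_n\in\R^k$ passive and $q_c\in\R^m$ actuated, so that
\begin{equation}\label{eq:blocks}
M(q,\pi)=\begin{pmatrix}M_{n}&M_{nc}\\M_{nc}^\T&M_{c}\end{pmatrix},\quad
B(q,\pi)=\begin{pmatrix}0\\B_c\end{pmatrix}.
\end{equation}
For $y=q_c$ and $B_c=I_m$, which is the case of~\cite{RPN}, Assumption~\ref{a:coupling} holds automatically. For $k=m$ and $y=q_n$, it says that $M_{nc}$ and $B_c$ are uniformly invertible.

\begin{corollary}\label{c:nc}
In the setting of Theorem~\ref{t:main}, let \eqref{eq:plant} be Lagrange's equations for the kinetic energy $\frac12\dot q^\T M\dot q$, with the structure \eqref{eq:blocks}. Suppose that the gravity and friction torques grow at most linearly in $\dot q$, uniformly in $q$. Suppose also that $M_c$ does not depend on $q_n$, and that $q_n$ is part of the output $y$.

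i) From every initial state, $T=\infty$ and $(e,\dot e)\to0$.

ii) Suppose further that $M$ does not depend on $q_n$, and that the only generalized force on the passive joints is $-F_n\dot q_n$ with $F_n$ constant. Then $\dot q$ is bounded, and Theorem~\ref{t:main}~iv) applies.
\end{corollary}

Appendix~F gives the proof. The condition on $M_c$ holds for every kinematic tree in which no passive joint lies beyond an actuated one. Indeed, an entry of $M_c$ then involves only the relative positions of bodies connected by actuated joints.

As a first example, take a two-link leg with passive hip and actuated knee, as in~\cite{RPN}, and let the output be the \emph{hip} angle. Here
\[
M_{nc}=J_2+m_2l_1l_2\cos q_c ,
\]
where $J_2$ is the inertia of the shank about the knee, $m_2$ is its mass, $l_2$ is the distance from the knee to its center of mass, and $l_1$ is the length of the thigh. If $J_2>m_2l_1l_2$, the hip tracks every admissible reference from every initial state, even when the motor polarity is unknown. With viscous joint friction and motion in a horizontal plane, the velocities and the torque are also bounded.

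As a second example, take a planar chain of $k$ passive links, each carrying a balanced motorized wheel. Then $M_{nc}$ is triangular, with the wheel inertias on its diagonal. Let $B_c$ be any invertible matrix, whose entries are among the unknown parameters. For $k\ge2$, these matrices form two nonconvex components. Corollary~\ref{c:nc}~i) gives global tracking of all $k$ passive angles.

The signal $\sigma$ cannot simply be switched off. Suppose that $h(q,0,\cdot)=0$, and that the parameters in $B$ are distinct from those in $M$ and $h$. Freeze $\sigma$ at zero, and start at rest with a constant reference $r\ne y(0)$. The cost \eqref{eq:law} then depends on $\tau$ only through a positive definite quadratic form, so $\tau=0$. The system stays at rest, $W$ stays zero, and the error never decreases.

\section{Conclusion}

Uniform invertibility of the true decoupling matrix is enough for adaptive partial feedback linearization by a continuous law. The models used by the controller need not be invertible or physically consistent, and no accelerations are measured.

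The law does not stabilize the internal dynamics, just as its known-parameter counterpart does not. Measurement noise is not treated, and the disturbance margin in Theorem~\ref{t:const} is small. The exponent $\nu$ comes from worst-case estimates and is not meant as a tuning rule. Whether a smooth periodic signal can replace $\sigma$ and still give exact convergence for all references is left open.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{l:ls}}
Differentiating $A\theta=M(q,\theta)\dot q$ gives $\bar Y=\dot A-\Phi$. Hence $\dot W=\bar Y-KW$, with $W(0)=0$. Let $\Gamma$ solve
\begin{equation}\label{eq:Gamma}
\dot\Gamma=K^4W^\T W-\lambda\Gamma,\qquad \Gamma(0)=0 .
\end{equation}
Then $\Gamma\succeq0$, and $(I_p+\Gamma)^{-1}$ solves \eqref{eq:P}. Thus $P^{-1}=I_p+\Gamma$ and $0\prec P\preceq I_p$. From \eqref{eq:P},
\begin{align}
K^4|WP|^2&=-\tr\dot P+\lambda\tr(P-P^2),\nonumber\\
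|\dot P|&\le K^4|WP|^2+\lambda p .\label{eq:Pdot}
\end{align}
Integration gives all the integral bounds. Finally, $\bar Y\pi=f$, so
\begin{equation}\label{eq:Wpi}
\tfrac{d}{dt}(W\pi)=-KW\pi+f .
\end{equation}
If $f=0$, then $W\pi=0$, $\Gamma\pi=0$ and $P\pi=\pi$.

\subsection*{B. Proof of Lemma~\ref{l:Q}}
The matrix obtained by stacking $N^\dagger$ on $H$ is invertible, and
\[
\begin{pmatrix}N^\dagger\\H\end{pmatrix}M(\pi)^{-1}L(\pi)=\begin{pmatrix}I_k&*\\0&-G\end{pmatrix}.
\]
By Property~\ref{p:pd} and Assumption~\ref{a:coupling},
\begin{equation}\label{eq:detL}
|\det L(\pi)|\ge c .
\end{equation}
Since $L(\pi)$ is bounded, $|L(\pi)z|\ge c|z|$ for all $z\in\R^n$. Let $b:=P^{-1}\pi$, so that $L(\pi)=\sum_ib_iL(P_i)$. The Cauchy--Schwarz inequality and $\mu\ge1$ give
\[
c^2|z|^2\le|b|^2\sum_i|L(P_i)z|^2\le|b|^2\,z^\T Qz .
\]
This proves the claims on $Q$. By \eqref{eq:v} and Property~\ref{p:reg}, $|v|\le C\rho^{1/2}$ and $|Y_0|\le C\rho$. The bound on $u$ now follows from \eqref{eq:closed}.

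\subsection*{C. Estimates on short windows}
This subsection applies to both theorems. We work on an interval of existence that starts at $0$ and on which
\begin{equation}\label{eq:standing}
|f|\le1,\qquad |P^{-1}\pi|\le|\pi|+1 .
\end{equation}
Lemma~\ref{l:Q} and \eqref{eq:plant} give
\begin{equation}\label{eq:apriori}
|\ddot q|+|w|+|\bar Y|+|Z|\le C\rho,\qquad |\dot\rho|\le C_0\rho^{3/2},
\end{equation}
for some constant $C_0\ge1$. Define $t_0:=0$ and
\[
R_j:=\rho(t_j),\quad \Delta_j:=C_0^{-1}R_j^{-1/2},\quad t_{j+1}:=t_j+\Delta_j .
\]
The \emph{window} $\cI_j$ is the part of $[t_j,t_{j+1}]$ that lies in the interval under consideration. Its length is at most one. Since $|\frac{d}{dt}\rho^{-1/2}|\le C_0/2$,
\begin{equation}\label{eq:window}
R_j/4\le\rho\le4R_j\quad\text{on }\cI_j .
\end{equation}
Put $\var(\cJ):=\int_{\cJ}(|\dot q|+|\dot P|)\,dt$. By \eqref{eq:window} and Lemma~\ref{l:ls},
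\begin{equation}\label{eq:var}
\var(\cI_j)\le C .
\end{equation}
By Property~\ref{p:reg}, the matrix $\Psi$, its determinant and the linear map $\Xi$ are bounded Lipschitz functions of $(q,P,\sigma)$ on $\R^n\times\{0\preceq P\preceq I_p\}\times[0,1]^d$.

We use the Remez inequality of Brudnyi and Ganzburg~\cite{Brudnyi}. If $g$ is a real polynomial of degree at most $D$ on $\R^d$, $\cK$ is a convex body, and $S\subset\cK$ has positive measure, then
\begin{equation}\label{eq:remez}
\sup_{\cK}|g|\le\Big(\frac{4d\,\vol\cK}{\vol S}\Big)^{D}\sup_S|g| .
\end{equation}

\begin{lemma}\label{l:rare}
For every window $\cI_j$ and every $\ell\in\{1,\frac12,\frac14,\dots\}$, the set
\[
\{t\in\cI_j:\ |\det\Psi(t)|\le\ell^{4n}\}
\]
has measure at most $C\ell$.
\end{lemma}

\noindent\emph{Proof.}
Divide time into $\ell$-cells. Their length is $\ell^d\le\ell^{4n+1}$. At most two cells overlap $\cI_j$ without being contained in it. By \eqref{eq:var}, at most $C\ell^{-4n}$ of the contained cells have $\var>\ell^{4n}$. All these cells have total length at most $C\ell$.

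Take any other cell in $\cI_j$. Let $s$ be one of its points, and let $\cK=x_0+\ell[0,1]^d$ be its image under $\sigma$. Let $g(x)$ be $\det\Psi$ evaluated at $q(s)$, $P(s)$ and $\sigma=x$. This is a polynomial of degree at most $2n$ in $x\in\R^d$.

Consider the point
\[
x^*:=\big(P(s)^{-1}\pi,\ -1,\ 0,\dots,0\big).
\]
It is bounded by \eqref{eq:standing}. At this point $P\beta=\pi$ and $\mu=0$, so $|g(x^*)|\ge c$ by \eqref{eq:detL} and Property~\ref{p:pd}. By equivalence of norms, the coefficients of $z\mapsto g(x_0+\ell z)$ are at most $C\sup_{\cK}|g|$ in absolute value. The point $x^*$ corresponds to some $|z|\le C/\ell$. Therefore
\begin{equation}\label{eq:supK}
\sup_{\cK}|g|\ge c\,\ell^{2n}.
\end{equation}

If $t$ belongs to the cell and $|\det\Psi(t)|\le\ell^{4n}$, then the bound on $\var$ shows that $\sigma(t)$ lies in
\[
S:=\{x\in\cK:\ |g(x)|\le C\ell^{4n}\}.
\]
By \eqref{eq:remez} with $D=2n$ and \eqref{eq:supK}, $\vol S\le C\ell\vol\cK$. By (H), such times fill a fraction at most $C\ell$ of the cell. Summing over the cells proves the lemma.\hfill$\square$

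\begin{lemma}\label{l:transfer}
For every window $\cI_j$ and every $\ell\in(0,1]$,
\begin{equation}\label{eq:transfer}
[w]_{\cI_j}\le C\big(R_j\ell+\ell^{-\nu}[Z]_{\cI_j}\big).
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
At the price of a larger $C$, we may take $\ell$ to be a power of $\frac12$. Put $\vartheta:=\ell^{4n+1}$ and fix an interval $\cJ\subset\cI_j$. Call a $\vartheta$-cell \emph{good} if it lies in $\cJ$, has $\var\le\vartheta$, and contains a time $s$ with $|\det\Psi(s)|>\ell^{4n}$.

By \eqref{eq:var} and Lemma~\ref{l:rare}, the part of $\cJ$ outside the good cells has measure at most
\[
2\vartheta^d+C\vartheta^{d-1}+C\ell\le C\ell .
\]
By \eqref{eq:apriori}, this part contributes at most $CR_j\ell$ to $|\int_{\cJ}w|$.

On a good cell, $\sigma$ varies by at most $\sqrt d\,\vartheta$. Hence $\Psi$ and $\Xi$ differ from their values at $s$ by at most $C\vartheta$. Integrating \eqref{eq:key} over the cell and using \eqref{eq:apriori} gives
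\[
\Big|\Psi(s)\int w\,dt\Big|\le C[Z]_{\cI_j}+C\vartheta R_j\vartheta^d .
\]
Cramer's rule gives $|\Psi(s)^{-1}|\le C\ell^{-4n}$. There are at most $\vartheta^{-d}$ good cells, so together they contribute at most
\[
C\ell^{-4n}\vartheta^{-d}[Z]_{\cI_j}+CR_j\ell .
\]
Since $4n+(4n+1)d\le\nu$, the lemma follows.\hfill$\square$

\smallskip
Two more estimates are needed. First, let $E:=WP$. Lemma~\ref{l:ls} gives $Z=\dot E+KE-W\dot P$. With $D_j:=\int_{\cI_j}K^4|E|^2dt$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Z1}
\begin{split}
[Z]_{\cI_j}\le{}&2\sup_{\cI_j}|E|+D_j^{1/2}\sup_{\cI_j}K^{-1}\\
&+\sup_{\cI_j}|W|\int_{\cI_j}|\dot P|\,dt .
\end{split}
\end{equation}
Since $|E|\le|W|$, Lemma~\ref{l:ls}~i) then gives
\begin{equation}\label{eq:Z2}
[Z]_{\cI_j}\le C\sup_{\cI_j}\big(|W|+K^{-1}\big).
\end{equation}

Second, by \eqref{eq:err}, the vector $\chi:=(e-e^\circ,\dot e-\dot e^\circ)$ is the response to $w$, from zero, of a fixed exponentially stable linear system. Split the convolution into windows. On each one, integrate by parts using the primitive of $w$ that vanishes at $t_j$. With $\eta_j:=[w]_{\cI_j}/\Delta_j$, this gives
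\begin{equation}\label{eq:conv}
|\chi(t)|\le C\sum_{t_j\le t}\exp\big({-c}(t-t_j)\big)\,\Delta_j\,\eta_j .
\end{equation}
Without the factors $\eta_j$, the sum is at most $\int_0^{t+1}\exp(-c(t-s))\,ds\le C$. Hence $|\chi|\le C\sup_j\eta_j$. Moreover, $\chi\to0$ if $t_j\to\infty$ and $\eta_j\to0$.

\subsection*{D. Proof of Theorem~\ref{t:main}}
By Lemma~\ref{l:ls}~ii), condition \eqref{eq:standing} holds on $[0,T)$. Statement~i) is then Lemma~\ref{l:Q}.

If $\rho$ is bounded on a finite interval, then so are $q$, $K$, $W$, $\Omega$ and, by \eqref{eq:Gamma}, $P^{-1}$. The solution therefore extends past that interval. By \eqref{eq:window}, every $t_j$ is smaller than $T$. Also $t_j\to T$, because the $\Delta_j$ are bounded below on compact subsets of $[0,T)$.

\emph{Proof of ii).}
We first show that
\begin{equation}\label{eq:W}
|W|\le C\rho/K .
\end{equation}
Almost everywhere, $\frac{d}{dt}|W|\le-K|W|+C\rho$. Since $K\ge\rho$ and $W(0)=0$, this gives $|W|\le C$. Let $X:=K|W|/\rho$. By \eqref{eq:K} and \eqref{eq:apriori},
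\[
\dot X\le(C_1\rho^{1/2}-K)X+CK,\qquad C_1:=(2\nu+1)C_0 .
\]
If $K\ge2C_1\rho^{1/2}$, then $\dot X\le K(C-X/2)$. Otherwise $K\ge\rho$ forces $K<4C_1^2$, and $X\le4C_1^2|W|\le C$. Thus $\dot X\le0$ wherever $X$ exceeds a fixed constant. As $X(0)=0$, this proves \eqref{eq:W}.

Equations \eqref{eq:window}, \eqref{eq:Z2} and \eqref{eq:W} give
\[
[Z]_{\cI_j}\le CR_j(\kappa R_j^2)^{-\nu-1}.
\]
Taking $\ell=(\kappa R_j^2)^{-1}$ in \eqref{eq:transfer} yields $[w]_{\cI_j}\le C/(\kappa R_j)$. Hence
\begin{equation}\label{eq:eta}
\eta_j\le C\kappa^{-1}R_j^{-1/2},
\end{equation}
and ii) follows from \eqref{eq:conv}.

\emph{Proof of iii).}
By ii), $e$ is bounded. If $T<\infty$, then $\rho$ is unbounded, and hence so is $\dot q$.

Let $T=\infty$. By \eqref{eq:conv}, it suffices to show that $\eta_j\to0$. Fix $\bar R\ge1$. Windows with $R_j>\bar R$ satisfy $\eta_j\le C\bar R^{-1/2}$ by \eqref{eq:eta}.

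On the windows with $R_j\le\bar R$, the signals $K$, $W$, $\dot W$ and $\dot P$ have a common bound, so $E$ has a common Lipschitz constant. The lengths of these windows are bounded below. By Lemma~\ref{l:ls}~ii),
\[
\int_{\cI_j}|E|^2dt\le D_j\to0 .
\]
It follows that $\sup_{\cI_j}|E|\to0$ along these windows. Also $\int_{\cI_j}|\dot P|\,dt\le D_j$ by \eqref{eq:Pdot}. Thus $[Z]_{\cI_j}\to0$ along them, by \eqref{eq:Z1}. In \eqref{eq:transfer}, let first $j\to\infty$ and then $\ell\to0$. This shows that $\eta_j\to0$ along these windows.

Therefore $\limsup_j\eta_j\le C\bar R^{-1/2}$. Since $\bar R$ is arbitrary, $\eta_j\to0$. The ideal error and its derivative tend to zero, so $(e,\dot e)\to0$.

\emph{Proof of iv).}
If $\dot q$ is bounded, then $\rho$ is bounded and $T=\infty$. The bounds on $\tau$, $K$, $P$ and $\Omega=A-W$ follow.

Suppose also that $\ddot r$ is uniformly continuous. The signals $q$, $\dot q$ and $P$ have bounded derivatives, while $v$ and $\sigma$ are uniformly continuous. By Property~\ref{p:reg} and the bound on $Q^{-1}$, the signals $u$, $\ddot q$ and $w$ are uniformly continuous. The windows have lengths bounded below and $[w]_{\cI_j}\to0$, so $w\to0$. Finally,
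\[
\tau-\tau^\circ=G^{-1}(\ddot y-v)=-G^{-1}Hw\to0 .
\]

\subsection*{E. Proof of Theorem~\ref{t:const}}
\emph{Proof of i).}
Condition \eqref{eq:standing} holds by Lemma~\ref{l:ls}~ii). Since $\rho$ is bounded, so are $\bar Y$ and $W$, and the solution exists for all time. All windows satisfy $R_j\le\bar R$ for some $\bar R$. The treatment of such windows in the proof of Theorem~\ref{t:main}~iii) uses only the boundedness of $K$ and $W$. It gives $\eta_j\to0$, and hence $(e,\dot e)\to0$. The proof of Theorem~\ref{t:main}~iv) also applies unchanged.

\emph{Proof of ii).}
Recall that $P^{-1}\pi=\pi+\Gamma\pi$. Consider the largest initial part of $[0,t^*]$ on which $|\Gamma\pi|\le1$. There \eqref{eq:standing} holds, so $|\bar Y|\le C\bar R$ and $|W|\le C\bar R/K$. Equation \eqref{eq:Wpi} gives $|W\pi|\le K^{-4}$. Then \eqref{eq:Gamma} with $\lambda=1$ gives
\[
|\Gamma\pi|\le K^4\sup\big(|W|\,|W\pi|\big)\le C\bar R/K .
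\]
Choose $K_0$ so that this is at most $\frac12$. By continuity, \eqref{eq:standing} holds on all of $[0,t^*]$, and Lemma~\ref{l:Q} bounds the torque.

By \eqref{eq:Z2}, $[Z]_{\cI_j}\le C\bar R/K$. Taking $\ell=K^{-1/(\nu+1)}$ in \eqref{eq:transfer} gives
\[
\eta_j\le C\bar R^{3/2}K^{-1/(\nu+1)} .
\]
The claim follows from \eqref{eq:conv}.

\subsection*{F. Proof of Corollary~\ref{c:nc}}
By Theorem~\ref{t:main}~ii), $y$ and $\dot y$ are bounded on $[0,T)$, and hence so are $q_n$ and $\dot q_n$. In this proof, constants may also depend on these bounds.

Let $S:=(I_k\ \ 0)$, and let $p_n:=SM\dot q$ be the momentum of the passive joints. By \eqref{eq:blocks}, $L(\pi)$ is block triangular with diagonal blocks $SMN$ and $-B_c$. By \eqref{eq:detL}, the matrix $SMN$ has a bounded inverse. Writing $\dot q=H^\dagger\dot y+Nz$ and solving for $z$ gives
\begin{equation}\label{eq:mom}
|\dot q|\le C(1+|p_n|).
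\end{equation}

By Lagrange's equations, $\dot p_n$ is $\frac12\partial_{q_n}(\dot q^\T M\dot q)$ plus the gravity and friction torques. The term quadratic in $\dot q_c$ vanishes, because $M_c$ does not depend on $q_n$. Therefore
\[
|\dot p_n|\le C(1+|\dot q|)\le C(1+|p_n|).
\]
By Gronwall's lemma, $\dot q$ is bounded on bounded time intervals. Theorem~\ref{t:main}~iii) now gives i).

Under the hypotheses of ii), $p_n+F_nq_n$ is constant. Hence $p_n$ is bounded, and so is $\dot q$ by \eqref{eq:mom}.

\begin{thebibliography}{99}
\bibitem{Spong} M.~W. Spong, ``Partial feedback linearization of underactuated mechanical systems,'' in \emph{Proc. IEEE/RSJ IROS}, 1994, pp. 314--321.

\bibitem{SlotineLi} J.-J.~E. Slotine and W.~Li, ``Adaptive manipulator control: A case study,'' \emph{IEEE Trans. Autom. Control}, vol.~33, pp. 995--1003, 1988.

\bibitem{GuXu} Y.-L. Gu and Y.~Xu, ``Under-actuated robot systems: Dynamic interaction and adaptive control,'' in \emph{Proc. IEEE Int. Conf. Systems, Man and Cybernetics}, 1994, pp. 958--963.

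\bibitem{RPN} F.~Romano, D.~Pucci, and F.~Nori, ``Collocated adaptive control of underactuated mechanical systems,'' arXiv:1405.5005, 2014.

\bibitem{Lee} T.~Lee, J.~Kwon, and F.~C. Park, ``A natural adaptive control law for robot manipulators,'' in \emph{Proc. IEEE/RSJ IROS}, 2018.

\bibitem{Gnucci} M.~Gnucci and R.~Marino, ``Adaptive tracking control for underactuated mechanical systems with relative degree two,'' \emph{Automatica}, vol.~129, 109633, 2021.

\bibitem{Nussbaum} R.~D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol.~3, pp. 243--246, 1983.

\bibitem{Martensson} B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, pp. 87--91, 1985.

\bibitem{Lozano} R.~Lozano and X.-H. Zhao, ``Adaptive pole placement without excitation probing signals,'' \emph{IEEE Trans. Autom. Control}, vol.~39, pp. 47--58, 1994.

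\bibitem{Guo} L.~Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~41, pp. 79--89, 1996.

\bibitem{Kosmatopoulos} E.~B. Kosmatopoulos and P.~A. Ioannou, ``Robust switching adaptive control of multi-input nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, pp. 610--624, 2002.

\bibitem{Scheinker} A.~Scheinker and M.~Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp. 1107--1122, 2013.

\bibitem{Ortega} R.~Ortega, D.~N. Gerasimov, N.~E. Barabanov, and V.~O. Nikiforov, ``Adaptive control of linear multivariable systems using dynamic regressor extension and mixing estimators: Removing the high-frequency gain assumptions,'' \emph{Automatica}, vol.~110, 2019.

\bibitem{Romero} J.~G. Romero, R.~Ortega, and A.~Bobtsov, ``Parameter estimation and adaptive control of Euler--Lagrange systems using the power balance equation parameterization,'' arXiv:2106.08248, 2021.

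\bibitem{Karafyllis} I.~Karafyllis, M.~Kontorinaki, and M.~Krsti\'c, ``Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters,'' arXiv:1811.10833, 2018.

\bibitem{Lopez} B.~T. Lopez and J.-J.~E. Slotine, ``Universal adaptive control of nonlinear systems,'' arXiv:2012.15815, 2020.

\bibitem{Li} H.~Li, ``Adaptive control for general nonlinear stochastic systems,'' arXiv:2610.35182, 2026.

\bibitem{Middleton} R.~H. Middleton and G.~C. Goodwin, ``Adaptive computed torque control for rigid link manipulators,'' \emph{Syst. Control Lett.}, vol.~10, pp. 9--16, 1988.

\bibitem{Astrom} K.~J. {\AA}str\"om and B.~Wittenmark, \emph{Adaptive Control}, 2nd~ed. Addison-Wesley, 1994.

\bibitem{Thompson} W.~R. Thompson, ``On the likelihood that one unknown probability exceeds another in view of the evidence of two samples,'' \emph{Biometrika}, vol.~25, pp. 285--294, 1933.

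\bibitem{HeOwen} Z.~He and A.~B. Owen, ``Extensible grids: Uniform sampling on a space filling curve,'' \emph{J. R. Stat. Soc. Ser. B}, vol.~78, pp. 917--931, 2016.

\bibitem{Brudnyi} Yu.~A. Brudnyi and M.~I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR Izv.}, vol.~7, pp. 345--356, 1973.
\end{thebibliography}

\end{document}
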